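# On the Task Complexity of Meta-Learning: When Inner-Levels Are Almost Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-learning adapts to each task with $Q$ inner gradient steps. For non-convex losses the adapted model can be exponentially sensitive to its initialization. Known generalization bounds therefore either shrink the inner step size or require a number of tasks at least linear in $Q$. We prove that, for analytic losses and a larger class of smooth losses, $Q$ can be replaced by the number of nearly quadratic blocks in the inner trajectories of the training tasks. The bound holds for every outer algorithm and assumes neither convexity nor stability. For any fixed analytic model with bounded iterates and a small constant step size, $\widetilde O(\sqrt Q)$ tasks suffice. If the inner losses are Morse–Bott, or carry generic coordinatewise weight decay, $O(\log^3Q)$ tasks suffice. For bounded losses in our class with a Lipschitz Hessian, the sharp worst-case exponent of $Q$ is $3/4$. High-order regularity is necessary. With only four bounded derivatives the minimax number of tasks is linear in $Q$, and a proximal term removes this cost when its weight exceeds the smoothness constant.

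## 1 Introduction

Optimization-based meta-learning learns a shared parameter, usually an initialization, from $m$ tasks [1–4]. The parameter is judged by the loss reached after $Q$ gradient steps of size $\alpha$, called inner-levels. Ding et al. [5] ask how $Q$ affects generalization. They distinguish the Gradient Descent Framework (GDF), which descends the support loss, from the Proximal Descent Framework (PDF), which adds a quadratic penalty of weight $\lambda$. Their stability bounds attach a cost to $Q$ in GDF and none in PDF.

For non-convex $L$-smooth losses, their GDF bound assumes $\alpha\le 1/(QL)$, so the adaptation time $\tau=\alpha Q$ stays bounded. This restriction reflects a real obstacle. Near a saddle point, steps of constant size amplify a change of initialization by $e^{\Theta(L\tau)}$. Stability arguments pay this factor [8]. Covering arguments pay its logarithm, and algebraic arguments multiply a degree at every step [10, 11]. The last two both require a number of tasks linear in $Q$. We therefore ask: ***must every inner-level be paid for with more tasks?***

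Table 1: Tasks needed for constant accuracy in dimension $d$, for $\tau\ge1$. The constants in the last two rows depend on the model, and in the last row also on the task distribution.

| Losses | Tasks | Result |
|---|---|---|
| Four bounded derivatives; GDF, or PDF with $\lambda<L$ | $\Theta(d\tau)$ | Theorem 4 |
| Four bounded derivatives; PDF with $\lambda>L$ | $\Theta(d)$ | Theorem 4 |
| Assumption 1; bounded, with Lipschitz Hessian | $\widetilde\Theta(d\tau^{3/4})$ | Theorems 1–3 |
| Fixed analytic model with bounded iterates | $\widetilde O(\sqrt\tau)$ | Theorems 1–2 |
| The same in GDF, Morse–Bott or with generic weight decay | $O(\log^3Q)$ | Corollary 1 |

Our contributions are as follows.

(1) We prove a generalization bound in which $Q$ enters only through a logarithm and through the *block number* of the training trajectories. Its proof compresses a whole block of gradient steps into logarithmically many weighted least-squares problems, however unstable the block is.

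(2) We bound the block number using the descent property. This gives sublinear task complexity for analytic models, and an exponential improvement in $Q$ for generically regularized ones. To our knowledge, these are the first bounds sublinear in $Q$ that hold uniformly over initializations for noiseless gradient descent with a constant step size on landscapes with saddle points.

(3) We prove two lower bounds. The first shows that our bound is tight up to logarithms. The second determines the minimax rate under derivative bounds of the kind assumed in [5], and locates the separation between GDF and PDF at $\lambda=L$.

## 2 Related Work

**Algorithm Stability.** Fallah et al. [6] treat one-step MAML with strongly convex losses. Wang and Arora [7] treat convex and weakly convex losses. Ding et al. [5] allow several inner-levels, and Bao et al. [8] study unrolled hyperparameter optimization. These bounds concern particular outer algorithms and do not count parameters. Ours count the meta-parameters, but cover every outer algorithm and long, unstable inner-processes.

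**Capacity of Unrolled Algorithms.** Gupta and Roughgarden [9] study the tuning of gradient descent through pseudo-dimension. We use the counting method of Goldberg and Jerrum [10]. Bartlett, Indyk and Wagner [11] emphasize that its cost is the degree of a computation rather than its running time. For a tunable initialization, Sharma [12, Theorem L.2] proves a capacity lower bound of order $dQ$ with piecewise-quadratic, possibly discontinuous objectives. We show that this order survives four bounded derivatives and fails for analytic losses.

**Dynamical Systems.** Solving for a whole trajectory by Newton's method or least squares is an established idea [13, 15]. Gonzalez et al. [14] tie its conditioning to the absence of exponential sensitivity. Our new ingredient is a sequence of weights, squared at every round, that tolerates such sensitivity when the Jacobians are symmetric. The underlying linear estimate is a classical dichotomy argument [16]. The contrast between finite and infinite smoothness, and the amplified oscillations in Theorem 4, are inspired by Yomdin's work on volume growth [17]. Theorem 3 uses a Smale horseshoe. We also adapt the length argument of D'Acunto and Kurdyka [18]. That generic regularization makes losses Morse is studied in [19].

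## 3 Preliminaries

Norms are Euclidean or operator norms. The letters $c,C$ denote positive constants, absolute unless stated otherwise. We assume that the suprema below are measurable.

### 3.1 The GDF and PDF Frameworks

An episode $S=(S^{\rm tr},S^{\rm ts})$ consists of a support set and a query set. The meta-parameter is $w\in\mathcal W\subset\mathbb R^p$. The inner-process starts at a point $x_0\in\mathbb R^d$ that is an affine function of $w$. With $0<\alpha\le1$, its iterates and meta-loss are

$$x_{q+1}=x_q-\alpha\nabla_xK_S(x_q,w),\qquad g(w,S)=h_S(x_Q,w)\in[0,1].$$

Let $\widehat{\mathcal L}$ denote the empirical average of a loss $\ell$. In GDF, $p=d$, $x_0=w$, $K_S=\widehat{\mathcal L}(x,S^{\rm tr})$ and $h_S=\widehat{\mathcal L}(x,S^{\rm ts})$. PDF adds $\frac\lambda2\|x-w\|^2$ to $K_S$. Meta-SGD is obtained by taking $w=(x_0,b)$ and evaluating both losses at the coordinatewise product $b\circ x$, which gives step sizes $\alpha b_j^2$. Tuning $p$ hyperparameters of a larger model also has this form.

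### 3.2 Generalization and Regularity

The episodes $S_1,\dots,S_m$ are independent. Put

$$\widehat F(w)=\frac1m\sum_ig(w,S_i),\qquad F(w)=\mathbb E\widehat F(w),\qquad \epsilon_{\rm gen}=\mathbb E\sup_{w\in\mathcal W}\,[F(w)-\widehat F(w)].$$

This covers the recurring tasks of [5, 6]. It also covers new tasks, where the episodes are i.i.d. from an *environment*. The quantity $\epsilon_{\rm gen}$ bounds the expected generalization error of every outer algorithm, and the expected excess risk of an empirical minimizer.

**Assumption 1.** *There are $M,R\ge1$ with the following properties for every episode. For $w\in\mathcal W$ and $q\le Q$, we have $\|(x_q,w)\|\le R$. On the ball of radius $24R$ in $\mathbb R^{d+p}$,*

$$\|\nabla^jK_S\|,\ \|\nabla^jh_S\|\le M^{j+1}(j!)^2\qquad(j\ge0).$$

This is Gevrey regularity of order two. The derivative bounds hold for any loss that is jointly analytic in the parameters and in compactly supported data. Examples are networks with tanh, sigmoid, softplus or GELU activations and a squared or softmax cross-entropy loss. The constants $M$ and $R$ enter our main bound only through $\log Z$, where

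$$Z=\lceil 50(d+p)QMRm\rceil .$$

## 4 Theoretical Analysis

*Definition* 1 (block number). Consider consecutive iterates $x_a,\dots,x_{a+k}$, and let $r=\max_{t\le k}\|x_{a+t}-x_a\|$. Let $\rho_{\rm loc}$ be the Lipschitz constant of $\nabla_x^2K_S(\cdot,w)$ on the ball $B(x_a,11r)$. The iterates form a *flat block* if

$$\alpha k\,r\,\rho_{\rm loc}\le 1/40 .$$

The block number $N(w,S)$ is the least number of flat blocks into which $x_0,\dots,x_Q$ can be partitioned.

A single iterate is flat, so $N\le Q+1$. The definition ignores the signs and sizes of the Hessian eigenvalues. At a quadratic saddle, for example, $N=1$ although the sensitivity is exponential in $\tau$.

### 4.1 A Trajectory-Dependent Generalization Bound

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, simultaneously for all $w\in\mathcal W$ and all integers $N\ge1$,*

$$F(w)-\widehat F(w)\le\frac{\#\{i:N(w,S_i)>N\}}m+C\sqrt{\frac{pN\log^2Z+\log(1/\delta)}m}.$$

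*In particular, for every $N$,*

$$\epsilon_{\rm gen}\le\frac1m\sum_i\Pr\Big[\sup_wN(w,S_i)>N\Big]+C\log Z\sqrt{\frac{pN}m}.$$

*Remark* 1. The first inequality involves only the training trajectories that start from the chosen $w$. It makes no assumption about critical points, and none about how $w$ was found. The inner dimension $d$ enters only logarithmically when $p$ is fixed.

*Remark* 2. Replacing the loss by a quadratic on each block does not prove the theorem, because the resulting errors are amplified exponentially. We instead reproduce the trajectory to exponential accuracy by a rational function of $w$ of degree $\exp(O(N\log^2Z))$. Direct unrolling gives a degree exponential in $Q$.

### 4.2 Generalization Bounds for Analytic Models

**Theorem 2.** *Under Assumption 1, let $K=K_S(\cdot,w)$ be $L$-smooth with a $\rho$-Lipschitz Hessian on the ball in that assumption. Let $\alpha\le1/(2L)$.*

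*(i) If $K(x_0)-K(x_Q)\le B$, then $N(w,S)\le1+8\rho^{1/2}B^{1/4}\tau^{3/4}$.*

*(ii) Suppose $K_S(x,w)$ is jointly real-analytic in $(x,w,S)$, and $S$ ranges over a compact box. Then $N(w,S)\le1+C_K\sqrt\tau$, where $C_K$ depends only on this function, the box, $R$ and $\rho$.*

*(iii) Suppose there are $\gamma>0$ and a set $V$ of $v\ge1$ real numbers such that $\|\nabla K(x)\|\ge\gamma\operatorname{dist}(K(x),V)^{2/3}$ for $\|x\|\le R$. Then*

$$N(w,S)\le Cv\big(1+\sqrt\rho+\sqrt{\rho/\gamma^3}\big)\log(2MQ).$$

A function is *Morse–Bott* if its critical set is locally a manifold and its Hessian is nondegenerate in the normal directions. This allows saddles, spurious minima and manifolds of minima.

**Corollary 1.** *Consider GDF with an analytic loss $\ell\ge0$, episodes of fixed size with data in a compact box, a bounded $\mathcal W$, and any environment. Suppose one of the following holds.*

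*(a) The inner iterates are bounded uniformly in $Q$, $w$ and $S$, and the support loss is almost surely Morse–Bott.*

*(b) The inner objective includes weight decay $\frac12\sum_j\mu_jx_j^2$, where $\mu\in(0,\infty)^d$ lies outside a null set determined by the model and environment.*

*Then for every sufficiently small constant $\alpha$ and every $\varepsilon>0$, there is $C_\varepsilon$, independent of $Q$, such that $m\ge C_\varepsilon\log^3(2Q)$ implies $\epsilon_{\rm gen}\le\varepsilon$.*

*Remark* 3. Part (b) assumes nothing about the landscape of the unregularized network. Since $\epsilon_{\rm gen}$ is a supremum, it includes initializations whose trajectories stay exponentially close to a saddle for most of the inner-process.

### 4.3 Lower Bounds for GDF and PDF

The lower bounds concern new tasks. Each task is a point mass, so they hold for all support and query sizes. A learner maps the episodes to some $\widehat w\in\mathcal W$. Its excess risk is $\mathbb EF(\widehat w)-\min_{\mathcal W}F$.

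**Theorem 3.** *Let $d\ge4$, $\alpha\le1$ and $\tau\ge C$. There are a finite family of tasks and a finite subset $\mathcal W$ of the unit ball with the following properties for GDF. The losses take values in $[0,1]$, are $1$-Lipschitz and $1$-smooth, have $C$-Lipschitz Hessians, and satisfy Assumption 1 with $M,R\le C\tau$. Moreover:*

*(a) in some environment, $\epsilon_{\rm gen}\ge c\min\{1,\sqrt{d\tau^{3/4}/m}\}$;*

*(b) if $m\le cd\tau^{3/4}$, every learner has excess risk at least $c$ in some environment.*

*Remark* 4. Together with Theorems 1 and 2(i), this identifies the worst-case exponent $3/4$. It also shows that $pN$ in Theorem 1 cannot be replaced by $pN^{1-c}$.

Now let $\mathcal C_4$ consist of the $1$-Lipschitz, $1$-smooth losses with values in $[0,1]$ whose third and fourth derivatives are bounded by a sufficiently large absolute constant. These losses satisfy Assumption 2 of [5] with $L=1$.

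**Theorem 4.** *Fix $\lambda\ge0$ with $\lambda\ne1$, where $\lambda=0$ is GDF. Let $d\ge2$ and $\alpha\le1/(1+\lambda)$. Put $D=d(1+\tau)$ if $\lambda<1$, and $D=d$ if $\lambda>1$. For losses in $\mathcal C_4$ and $\mathcal W$ in the unit ball,*

$$\epsilon_{\rm gen}\le C_\lambda\min\{1,\sqrt{D/m}\}.$$

*If $\mathcal W$ is the unit ball of a hyperplane through the origin, every learner has excess risk at least $c_\lambda\min\{1,\sqrt{D/m}\}$ in some environment with losses in $\mathcal C_4$.*

*Remark* 5. The upper bound is the usual covering bound, so the content of the theorem is its optimality. The hard GDF trajectories have only $O(\log(2+\tau))$ blocks. Hence Assumption 1 cannot be replaced by four derivative bounds in Theorem 1.

## 5 Conclusion

The number of tasks that $Q$ inner-levels require depends on the regularity of the loss. Under four derivative bounds it is linear in $Q$, unless a strong proximal term is present. Under Gevrey regularity it is controlled by the block number, which is logarithmic for generically regularized analytic models.

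Our results concern full-batch inner steps and real-valued meta-parameters. The lower bounds use exponentially precise initializations, and the upper bounds do not track gains from larger episodes. We have not shown that $\sqrt\tau$ is optimal for a fixed analytic model. Whether polylogarithmically many tasks suffice for every such model, including those with degenerate critical points, is left open.

# A Useful Lemmas

We use three standard facts.

**Fact 1** ([10]). Suppose that, for each $S$ and $t$, the set $\{w\in\mathbb R^p:\psi(w,S)<t\}$ is a Boolean combination of at most $s$ polynomial inequalities of degree at most $\Delta$. Then $\{\psi(w,\cdot)\}$ has pseudo-dimension $O(p\log(2s\Delta))$.

**Fact 2** (symmetrization, the entropy bound in [20], and bounded differences). Consider a $[0,1]$-valued class of pseudo-dimension at most $P\ge1$ and $m$ independent observations. With probability at least $1-\delta$, all empirical averages are within $C\sqrt{(P+\log(1/\delta))/m}$ of their expectations.

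**Fact 3** ([21, Chapter 5]). The minimax expected excess error for agnostically learning a binary labeling of $k$ points from $m$ examples is at least $c\min\{1,\sqrt{k/m}\}$.

**Lemma 1.** *Under Assumption 1, each of $h_S$, $\nabla_xK_S$ and $\nabla_x^2K_S$ is within $2^{-Z^5}$ of a polynomial map of degree at most $Z^{63}$ on the ball of radius $23R$.*

*Proof.* Let $\phi$ be one of these maps, extended by zero outside the ball of radius $24R$. Then $\|\phi\|\le4M^3$, and $\|\nabla^j\phi\|\le M^{j+3}((j+2)!)^2$ inside that ball. Take $j=Z^6$, $\sigma=Z^{-30}$ and $X\sim\mathcal N(0,\sigma^2I_{d+p})$. Define

$$\phi_\sigma(u)=\sum_{l=1}^j(-1)^{l-1}\binom jl\,\mathbb E\phi(u+lX).$$

Up to sign, $\phi(u)-\phi_\sigma(u)$ is the expected $j$-th finite difference of $\phi$ with step $X$. If $\|u\|\le23R$ and $\|X\|\le Z^{-20}$, that difference has norm at most

$$Z^{-20j}M^{j+3}((j+2)!)^2\le Z^{-4j}.$$

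The event $\|X\|>Z^{-20}$ has probability at most $2Ze^{-Z^{19}/2}$, and the difference never exceeds $2^j\cdot4M^3$. Thus $\|\phi(u)-\phi_\sigma(u)\|\le2^{-Z^5-1}$.

As a combination of Gaussian convolutions, $\phi_\sigma$ is entire. On the complex ball of radius $46R$ its norm is at most $2^j\cdot4M^3e^{(46R)^2/(2\sigma^2)}\le e^{Z^{62}}$. Cauchy's estimate along complex lines bounds its homogeneous Taylor term of degree $l$ by $2^{-l}e^{Z^{62}}$ on the ball of radius $23R$. Truncate at degree $Z^{63}$. $\square$

**Lemma 2.** *Let $H$ be symmetric, $u_0=0$, and $u_{t+1}=Hu_t+b_t$ for $t<k$. Then $\max_t\|u_t\|\le\|u_k\|+\sum_t\|b_t\|$.*

*Proof.* Let $\Pi$ project onto the eigenspaces of $H$ with eigenvalues in $[-1,1]$. Solving forward on this space and backward on its complement gives

$$u_t=\sum_{s<t}H^{t-1-s}\Pi b_s+H^{t-k}(I-\Pi)u_k-\sum_{s\ge t}H^{t-1-s}(I-\Pi)b_s .$$

Negative powers are taken on the range of $I-\Pi$. Every operator in this formula has norm at most one. $\square$

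The next lemma concerns the following procedure. Its inputs are a point $z$, integers $k,J\ge1$, a map $\widetilde T$, and a matrix-valued map $\widetilde A$.

**Algorithm 1** (reweighted Newton iteration). Put $\omega^{(j)}_t=2^{-2^j(k-t)/k}$, and start from $y_0=\dots=y_k=z$. In round $j=1,\dots,J$, replace $y$ by the minimizer, over sequences $y'$ with $y'_0=z$, of

$$E(y')=k\sum_{t<k}\frac{\|y'_{t+1}-\widetilde T(y_t)-\widetilde A(y_t)(y'_t-y_t)\|^2}{(\omega^{(j)}_{t+1})^2}+\|y'_k-z\|^2 .$$

The residuals determine $y'$ recursively. Hence the normal equations are positive definite for all real inputs.

**Lemma 3.** *Let $r>0$, and let $T$ have a symmetric Jacobian $A$ that is $\beta$-Lipschitz on $B(z,5r)$. Let $\widetilde T,\widetilde A$ be within $\eta$ of $T,A$ on this ball. Suppose the orbit $\xi_t=T^t(z)$ satisfies $\|\xi_t-z\|\le r$ for $t\le k$, and*

$$k\beta r\le1/20,\qquad 2k(1+4r)\eta\le r\,2^{-2^J}.$$

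*Then after round $j\le J$ of Algorithm 1, $\|y_t-\xi_t\|\le4r\omega^{(j)}_t$ for all $t$.*

*Proof.* The claim holds for $j=0$, since $\omega_t^{(0)}\ge1/2$. Assume it after round $j-1$, so that $y_t\in B(z,5r)$. Write $\omega_t=\omega_t^{(j)}=(\omega_t^{(j-1)})^2$ and $\widetilde A_t=\widetilde A(y_t)$. The weights increase with $t$, and $\omega_k=1$.

At $y'=\xi$, Taylor's theorem bounds the $t$-th residual by

$$\tfrac\beta2\|\xi_t-y_t\|^2+\eta(1+4r)\le8\beta r^2\omega_t+\frac r{2k}\omega_t\le\frac rk\,\omega_{t+1}.$$

Hence $E(\xi)\le2r^2$. Let $y'$ be the minimizer and $e=\xi-y'$, so $e_0=0$. Orthogonality in least squares gives

$$k\sum_{t<k}\frac{\|e_{t+1}-\widetilde A_te_t\|^2}{\omega_{t+1}^2}+\|e_k\|^2=E(\xi)-E(y')\le2r^2 .$$

By Cauchy–Schwarz,

$$\sum_{t<k}\frac{\|e_{t+1}-\widetilde A_te_t\|}{\omega_{t+1}}+\|e_k\|\le2r. \tag{1}$$

Put $u_t=e_t/\omega_t$ and $\nu=\omega_{t+1}/\omega_t\ge1$, which does not depend on $t$. Then

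$$u_{t+1}=\frac{A(z)}\nu u_t+\frac{\widetilde A_t-A(z)}\nu u_t+\frac{e_{t+1}-\widetilde A_te_t}{\omega_{t+1}} .$$

Also $\sum_t\|\widetilde A_t-A(z)\|\le k(5\beta r+\eta)\le\frac14+\frac18$. Lemma 2 and (1) give $\max_t\|u_t\|\le2r+\frac12\max_t\|u_t\|$. Therefore $\|e_t\|\le4r\omega_t$. $\square$

**Lemma 4.** *If $\nabla^2K$ is $\rho$-Lipschitz, a run of $n$ steps with total length $\mathsf l$ can be partitioned into at most $1+\sqrt{40\alpha\rho n\mathsf l}$ flat blocks.*

*Proof.* Extend each block as long as $\alpha\rho\cdot(\text{steps})\cdot(\text{length})\le1/40$. Such a block is flat, since its radius is at most its length. Each block except the last, together with its following step, has $n_i$ steps and length $\mathsf l_i$ with $40\alpha\rho n_i\mathsf l_i>1$. These sets of steps are disjoint, so $\sum_i\sqrt{n_i\mathsf l_i}\le\sqrt{n\mathsf l}$. $\square$

# B Proof of Theorem 1

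Fix an episode, and suppress $w$ in the notation for maps. Let $T(x)=x-\alpha\nabla_xK_S(x,w)$, and let $A$ be its Jacobian, which is symmetric. On the ball of Assumption 1, $T$ is $Z^3$-Lipschitz in $x$. Lemma 1 gives polynomials $\widetilde T,\widetilde A,\widetilde h$ in $(x,w)$ with error at most $\eta$. We use the constants

$$\eta=2^{-Z^5},\qquad\zeta=2^{-Z^2},\qquad\theta=2^{-Z^2/2},\qquad J=\lceil4\log_2Z\rceil .$$

Note that $Z\ge100Q$ and $Z^4\le2^J\le2Z^4$.

### B.1 Certifying a trajectory

Call $y_0,\dots,y_n$, with $n\le Q$, *certified* if $y_0=x_0$ and

$$\|y_{q+1}-\widetilde T(y_q)\|^2\le\zeta^2\qquad(q<n).$$

For $w\in\mathcal W$, every certified sequence satisfies

$$\|y_q-x_q\|\le2q\zeta Z^{3q}\le\theta. \tag{2}$$

Indeed, (2) at step $q$ places $(y_q,w)$ in the ball where the approximations hold. The next error is then at most $Z^3\|y_q-x_q\|+\zeta+\eta$. The same observation shows that appending exact $T$-steps keeps a sequence certified. For $n=Q$, (2) gives

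$$|\widetilde h(y_Q)-g(w,S)|\le\eta+M^2\theta\le1/m. \tag{3}$$

### B.2 Candidate trajectories

For each partition $\pi$ of $\{0,\dots,Q\}$ into at most $N$ intervals, we define a sequence $y^\pi(w)$. Start with $y_0=x_0$, and process the intervals $\{a,\dots,a+k\}$ in order.

- If $k\ge1$, run Algorithm 1 from $z=y_a$. Use its outputs with indices $0,\dots,k-1$ as $y_a,\dots,y_{a+k-1}$, and set $y_{a+k}=\widetilde T(y_{a+k-1})$.
- If another interval follows, set $y_{a+k+1}=\widetilde T(y_{a+k})$.

**The candidates have low degree.** The normal equations in one round have size at most $dQ$. Their entries are polynomials of degree $Z^{O(1)}$ in $w$ and the current points. By Cramer's rule, the round is a rational map of degree $Z^{O(1)}$ with a common denominator that has no real zero. The same holds when $w$ and the earlier points are carried along.

Under composition, degrees at most multiply and the common denominator remains free of real zeros. We compose at most $N(J+2)$ such maps. Thus $y^\pi$ is a rational map on $\mathbb R^p$ of degree at most $\exp(CN\log^2Z)$.

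**A partition into flat blocks gives a certified candidate.** Let $w\in\mathcal W$, and suppose every interval of $\pi$ is a flat block of the true trajectory. Assume inductively that $y_0,\dots,y_a$ is certified. Consider the block starting at $a$, with $k\ge1$ steps and radius $r\le2R$.

Put $\bar r=\max\{r,Z^{-4}\}$. The Lipschitz constant $\beta$ of $A$ on $B(x_a,11\bar r)$ satisfies $k\beta\bar r\le1/40$. If $\bar r=r$, this is flatness. Otherwise it follows from $\beta\le36M^4$.

Let $z=y_a$ and $\xi_t=T^t(z)$. Applying (2) to the sequence extended by exact steps gives $\|\xi_t-x_{a+t}\|\le\theta$. Hence

$$\|\xi_t-z\|\le r+2\theta\le2\bar r,\qquad B(z,10\bar r)\subset B(x_a,11\bar r).$$

The approximations hold on this ball, because $R+11\bar r\le23R$. Also $2k(1+8\bar r)\eta\le2\bar r\,2^{-2^J}$. Lemma 3 therefore applies with radius $2\bar r$. For $t\le k-1$ it gives

$$\|y_{a+t}-\xi_t\|\le8\bar r\,2^{-2^J/k}\le16R\,2^{-Z^3}.$$

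The residuals between these consecutive points are at most $(1+Z^3)16R\,2^{-Z^3}+\eta\le\zeta$. All other steps apply $\widetilde T$ and have zero residual. This completes the induction.

### B.3 A surrogate loss of small pseudo-dimension

Define

$$\psi_N(w,S)=\min\Big(\{1\}\cup\big\{\max(0,\widetilde h(y_Q^\pi(w))):y^\pi(w)\text{ is certified}\big\}\Big).$$

By (3) and B.2, for all $w\in\mathcal W$,

$$g(w,S)-\frac1m\le\psi_N(w,S)\le g(w,S)+\frac1m+\mathbf 1\{N(w,S)>N\}. \tag{4}$$

There are at most $(Q+1)^{N-1}$ partitions. After clearing denominators, the condition $\psi_N(w,S)<t$ is a Boolean combination of at most $(Q+1)^N$ polynomial inequalities in $w$, each of degree at most $\exp(CN\log^2Z)$. By Fact 1, the class $\{\psi_N(w,\cdot)\}$ has pseudo-dimension $O(pN\log^2Z)$.

Apply Fact 2 with failure probability $\delta2^{-N}$, and take a union bound over $N$. Use the left side of (4) for expectations and the right side for empirical averages. This proves the first inequality. Integrating over $\delta$ proves the second. $\square$

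# C Block Numbers of Analytic Models

### C.1 Proof of Theorem 2

Write $g_q=\nabla K(x_q)$. The descent lemma gives

$$K(x_q)-K(x_{q+1})\ge\tfrac\alpha2\|g_q\|^2=\tfrac12\|g_q\|\,\|x_{q+1}-x_q\|. \tag{5}$$

**Part (i).** By (5) and Cauchy–Schwarz, the trajectory has length at most $\sqrt{2B\tau}$. Apply Lemma 4.

**Part (ii).** By Lemma 4, it suffices to bound the length uniformly. We follow the method of [18]. For each value $t$ of $K$ on the ball $\|x\|\le R$, put

$$\varphi(t)=\min\{\|\nabla K(x)\|:\|x\|\le R,\ K(x)=t\}.$$

Analytic functions on compact boxes are definable in the o-minimal structure $\mathbb R_{\rm an}$. Definable choice and uniform cell decomposition [22] give minimizers $\chi(t)$ with the following property. Apart from finitely many points, their domain splits into at most $k_0$ intervals on which $\chi$ is $C^1$ with monotone coordinates, where $k_0$ is independent of $(w,S)$.

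Thus $\int\|\chi'\|\le2Rdk_0$. Differentiating $K(\chi(t))=t$ gives $1\le\varphi(t)\|\chi'(t)\|$. Therefore $\int dt/\varphi(t)\le2Rdk_0$.

For $x$ on the segment from $x_q$ to $x_{q+1}$, we have $\|\nabla K(x)-g_q\|\le\|g_q\|/2$. Per unit length, $K$ therefore decreases at rate at least $\|g_q\|/2\ge\|\nabla K(x)\|/3\ge\varphi(K(x))/3$. The whole polygonal trajectory has length at most $3\int dt/\varphi(t)\le6Rdk_0$.

**Part (iii).** Since $|K|\le M$ along the trajectory, we may assume $V\subset[-M,M]$. Partition $[-M,M]$ into intervals according to the nearest point of $V$, the side of that point, and the dyadic scale of the distance to it. Merge all scales below $Q^{-3}$. There are $O(v\log(2MQ))$ intervals. By (5), the iterates with values in any one interval are consecutive.

Consider a run with distances in $(E,2E]$. It loses at most $E$ in objective value, and its gradients have norm at least $\gamma E^{2/3}$. By (5), its length $\mathsf l$ and number of steps $n$ satisfy

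$$\mathsf l\le2E^{1/3}/\gamma,\qquad\alpha n\le2E^{-1/3}/\gamma^2 .$$

Lemma 4 gives at most $1+\sqrt{160\rho/\gamma^3}$ blocks. A run in a merged interval has at most $1+8\sqrt\rho$ blocks, by part (i) with $B=Q^{-3}$. Sum over the intervals. $\square$

### C.2 Proof of Corollary 1

**Part (a).** Assumption 1 holds with constants independent of $Q$, after rescaling the query loss, which is bounded on the ball. Near a critical point $x^*$ of a Morse–Bott function, the Morse–Bott lemma gives $\|\nabla K(x)\|\ge c_*|K(x)-K(x^*)|^{1/2}$. By compactness, the hypothesis of Theorem 2(iii) holds almost surely, with constants that depend on $S$ but not on $w$.

Hence $\sup_{w,Q}N(w,S)/\log(2Q)$ is almost surely finite. Choose a constant that it exceeds with probability at most $\varepsilon/2$, and apply the second inequality of Theorem 1 with $Z=O(Qm)$.

**Part (b).** The initial values of the regularized objectives are uniformly bounded. Since $\ell\ge0$, the corresponding sublevel sets lie in a common ball. For small constant $\alpha$, the descent lemma keeps all iterates in that ball. By part (a) and Fubini's theorem, it remains to show that $K=f+\frac12\sum_j\mu_jx_j^2$ is Morse for each smooth $f$ and almost every $\mu$.

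Fix $I\subset\{1,\dots,d\}$, and consider points whose nonzero coordinates are exactly those in $I$. At a critical point of this kind, $\mu_j=-\partial_jf(x)/x_j$ for $j\in I$. By Sard's theorem, almost every $\mu_I$ is a regular value of this map. For such a value there are countably many solutions, and the $I\times I$ block of $\nabla^2K$ is invertible at each.

At each solution, $\det\nabla^2K$ is a polynomial in the remaining $\mu_j$. Its coefficient of $\prod_{j\notin I}\mu_j$ is the determinant of that block, so it is nonzero almost everywhere. Take the union of the exceptional sets. $\square$

# D Lower Bounds

We fix two functions of one variable that satisfy Gevrey bounds of order two. This class contains compactly supported bump functions.

- $V_0$ is even, equals $y^2/2$ on $[0,\frac12]$, has positive derivative on $(0,2)$, and is constant on $[2,\infty)$. It satisfies $V_0\le\frac12$ and $|V_0'|,|V_0''|\le1$.
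- $\chi$ is nondecreasing, takes values in $[0,2]$, and equals $1+y$ on $[0,\frac12]$.

### D.1 Proof of Theorem 3

The loss has two parts. The first reads the digits of the initialization one at a time. The second turns one chosen bit into a constant change of loss. All bump functions and cutoffs below are Gevrey functions of linear or quadratic forms, so their derivative bounds do not depend on the dimension.

**Step 1: the potential.** Let $k=\lfloor(d-2)/2\rfloor$. Choose a set $\mathcal A$ of $2^{k'}$ unit vectors in $\mathbb R^k$, with $k'\ge\max\{1,ck\}$ and pairwise distances at least $1/2$. Label them by $k'$-bit strings.

The segments $[0.9,2]a$, for $a\in\mathcal A$, are at least $0.45$ apart. Choose bumps $b_a$ with values in $[0,1]$ and disjoint supports, where $b_a=1$ within distance $0.1$ of the segment for $a$. Put $\Psi=\sum_aa\,b_a$.

Let $\phi_j$ be translates of one $[0,1]$-valued bump. Each is supported on $I_j=[120j+40,120j+80]$ and equals one except within $0.01$ of the endpoints. For a small constant $c_0$, put

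$$\mu=c_0\tau^{-1/4},\qquad h=\alpha\mu,\qquad n=\lfloor\mu\tau/600\rfloor,\qquad\phi=\sum_{j=0}^{n-1}\phi_j .$$

We take $\tau$ large, so $h\le0.01$ and $n\ge2$. Fix a constant $\Lambda\ge1$ with $\Lambda^2\ge4\max|\phi'|$. For $(t,u,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, write $s=t/\Lambda$ and define

$$U=-\Lambda t+\Big[\tfrac12\|v\|^2-\tfrac12\|u\|^2+\phi(s)\langle\Psi(u+v),u-v\rangle\Big].$$

Multiply the bracket by a fixed cutoff that equals one for $\|u\|^2+\|v\|^2\le4$. Multiply $-\Lambda t$ by a cutoff of scale $\mu\tau$ that equals one for $|s|\le3\mu\tau$. Then $|U|\le C\mu\tau$, and all derivatives of $U$ of positive order obey absolute Gevrey bounds.

**Step 2: every digit sequence is realized.** Fix $a_0,\dots,a_{n-1}\in\mathcal A$. We construct an orbit of gradient descent on $U$, with step $h$, such that $u_q+v_q$ is within $0.01$ of $[0.9,2]a_j$ whenever $s_q\in I_j$ and $j<n$.

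Consider any sequence $s_0=0,s_1,\dots,s_Q$ with increments in $[h/2,2h]$. It passes $120n$ by step $Q/2$. Put $f_q=\sum_{j<n}\phi_j(s_q)a_j$ and

$$u_q=\sum_{i=0}^{Q-1-q}h(1+h)^{-i-1}f_{q+i},\qquad v_q=\sum_{i=1}^qh(1-h)^{i-1}f_{q-i}.$$

These vectors have norm at most one and satisfy

$$u_{q+1}=(1+h)u_q-hf_q,\qquad v_{q+1}=(1-h)v_q+hf_q. \tag{6}$$

Each infinite family of weights sums to one. Each weight is at most $h$, and the weights with $i\ge l$ sum to at most $2\cdot2^{-hl}$.

Suppose $s_q\in I_j$. Indices belonging to other intervals are at least $40/h$ steps away, so they contribute at most $4\cdot2^{-40}$ to $u_q+v_q$. The remaining contribution is a multiple of $a_j$ with coefficient at most two. On at least one side of $q$, all indices within $10/h$ steps belong to $I_j$. At most $2(0.02/h+1)$ of them have $\phi_j\ne1$. The coefficient is therefore at least

$$1-2\cdot2^{-10}-2(0.02+h)\ge0.9 .$$

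This proves the required location of $u_q+v_q$. In particular, $\Psi$ equals $a_j$ near that point.

Now define a new sequence by $s'_0=0$ and

$$s'_{q+1}-s'_q=h\Big(1-\Lambda^{-2}\sum_{j<n}\phi_j'(s_q)\langle a_j,u_q-v_q\rangle\Big). \tag{7}$$

Its increments again lie in $[h/2,2h]$. The map $s\mapsto s'$ is continuous on a compact convex set, so it has a fixed point by Brouwer's theorem. At a fixed point, (6) and (7) are exactly the equations of gradient descent on $U$.

**Step 3: the tasks.** Use model coordinates $(\mu t,\mu u,\mu v,y)$, with one unused coordinate if $d$ is odd. For $j<n$, $i\le k'$ and $e\in\{0,1\}$, let $b^{i,e}$ be the sum of the $b_a$ whose label has $i$-th bit $e$. Define

$$\ell_{j,i,e}=\mu^3U(t,u,v)+\tfrac34-\tfrac12V_0(y)-\tau^{-2}\phi_j(s)\,b^{i,e}(u+v)\,\chi(y).$$

A step of size $\alpha$ on the first term is a step of size $h$ on $U$. That term has magnitude at most $Cc_0^4$. Its derivatives of order $l\ge1$ in model coordinates are at most $\mu^{3-l}C^{l+1}(l!)^2$. The last term obeys the same derivative bounds for large $\tau$. Hence all the stated regularity conditions hold when $c_0$ is small and $\tau$ is large.

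Encode a digit sequence as $\sigma\in\{0,1\}^{nk'}$. Let $w_\sigma=(0,\mu u_0,0,0)$ be its starting point from Step 2, and let $\mathcal W$ be the set of these points.

If $\sigma_{j,i}\ne e$, the last term and its gradient vanish along the orbit of Step 2. Thus $y_q=0$ throughout.

If $\sigma_{j,i}=e$, the trajectory agrees with that orbit until $s_q$ enters $I_j$. During the next $80/h$ steps, their distance $\delta_q$ in the coordinates $(t,u,v)$ obeys

$$\delta_{q+1}\le(1+Ch)\delta_q+Ch\tau^{-2}\mu^{-3}.$$

It therefore stays $O(c_0^{-3}\tau^{-5/4})$. For large $\tau$, it follows that $\phi_jb^{i,e}=1$ during at least $10/h\ge1/\alpha$ steps.

The coordinate $y$ never decreases, and these steps bring it to at least $\tau^{-2}$ by step $Q/2$. Each step then multiplies it by at least $1+\alpha/2$ until it reaches $1/2$, which takes $O(\alpha^{-1}\log\tau)$ steps. On any compact subinterval of $(0,2)$, it advances by at least a constant times $\alpha$ per step. So $V_0(y_Q)$ is arbitrarily close to $V_0(2)$ for large $\tau$.

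Put $\Delta=V_0(2)/2\ge1/16$. Choosing $c_0$ small and then $\tau$ large, we obtain

$$\Big|g(w_\sigma,(j,i,e))-\big(\tfrac34-\Delta\mathbf 1\{\sigma_{j,i}=e\}\big)\Big|\le\Delta/16. \tag{8}$$

**Step 4: conclusion.** Let $k^*=nk'\ge cd\tau^{3/4}$.

For (a), take the uniform environment on the $k^*$ tasks with $e=1$, and let $\widehat p_l$ be their empirical frequencies. The numbers $1/k^*-\widehat p_l$ sum to zero. By (8), we can choose $\sigma$ so that each adapted loss differs from $\frac34-\frac\Delta2$ by at least $\Delta/4$, with the sign of $1/k^*-\widehat p_l$. The mean absolute deviation of a binomial variable then gives

$$\epsilon_{\rm gen}\ge\frac\Delta4\sum_l\mathbb E\Big|\widehat p_l-\frac1{k^*}\Big|\ge c\min\Big\{1,\sqrt{k^*/m}\Big\}.$$

For (b), draw $\sigma^*$ uniformly and use the uniform environment on the tasks $(j,i,\sigma^*_{j,i})$. If $m\le k^*/2$, at least half of the bits are unobserved. Any learner therefore gets at least a quarter of them wrong in expectation. By (8), its excess risk, averaged over $\sigma^*$, is at least $\Delta/4-\Delta/8$. $\square$

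### D.2 Proof of Theorem 4

**Upper bound.** Let $\delta_q$ be the distance between two inner trajectories. Since $\alpha\lambda\le1$,

$$\delta_{q+1}\le(1+\alpha(1-\lambda))\delta_q+\alpha\lambda\delta_0 .$$

So $g(\cdot,S)$ is $\Gamma$-Lipschitz, where $\Gamma=1+\alpha\sum_{q<Q}(1+\alpha(1-\lambda))^q$. We have $\Gamma\le1+\tau e^\tau$ always, and $\Gamma\le\lambda/(\lambda-1)$ when $\lambda>1$. The unit ball has $\varepsilon$-covers of size $(3/\varepsilon)^d$. Dudley's entropy integral gives $\epsilon_{\rm gen}\le C\sqrt{d\log(e\Gamma)/m}$.

**Lower bound.** Set $L'=(1+\lambda)/2$ if $\lambda<1$, and $L'=1/2$ otherwise. For a small constant $c_1=c_1(\lambda)\le1/8$, put

$$a=1+\alpha(L'-\lambda)>0,\qquad\Gamma'=1+\alpha\sum_{q<Q}a^q,\qquad\varepsilon=c_1/\Gamma',\qquad r=\tfrac14\Gamma'^{-1/4}.$$

For $\lambda<1$, we have $\log\Gamma'\ge Q\log a\ge c_\lambda\tau$.

Write points as $(u,y)\in\mathbb R^{d-1}\times\mathbb R$, and take $\mathcal W=\{(u,0):\|u\|\le1\}$. A volume argument gives points $u_\sigma$, for $\sigma\in\{0,1\}^k$, in the unit ball and at mutual distances greater than $2r$, where

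$$k=\lfloor(d-1)\log_2(2\Gamma'^{1/4})\rfloor\ge c_\lambda D .$$

Let $b_\sigma$ be a rescaled radial bump with values in $[0,1]$, supported in $B(u_\sigma,r)$ and equal to one near $u_\sigma$. For $i\le k$ and $e\in\{0,1\}$, define

$$s_{i,e}=\sum_{\sigma:\sigma_i=e}b_\sigma,\qquad\ell_{i,e}(u,y)=\tfrac34-L'V_0(y)-\varepsilon s_{i,e}(u)\chi(y).$$

The derivatives of the last term of order at most four are $O(\varepsilon r^{-4})=O(c_1)$. Since $L'<1$, these losses belong to $\mathcal C_4$ for small $c_1$.

Start at any point of $\mathcal W$. While $y_q\in[0,\frac12]$,

$$y_{q+1}=ay_q+\alpha\varepsilon s_{i,e}(u_q).$$

By induction, $0\le y_q\le y^*:=\varepsilon(\Gamma'-1)=c_1-\varepsilon$ for all $q\le Q$. The adapted loss is therefore at least $\frac34-\Delta$, where

$$\Delta=\tfrac12L'(y^*)^2+\varepsilon(1+y^*)\ge c_\lambda .$$

If the start is $(u_\sigma,0)$ with $\sigma_i=e$, then $u$ never moves and this value is attained. If the start lies in none of the balls with $\sigma_i=e$, it is stationary and the adapted loss is $\frac34$. Consequently

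$$g((u_\sigma,0),(i,e))=\tfrac34-\Delta\mathbf 1\{\sigma_i=e\}.$$

Replace any point of $\mathcal W$ by the center of its ball, or by an arbitrary center if it lies in none. This does not increase its loss on any task. The problem is therefore agnostic learning of a binary labeling of $k$ points, with errors scaled by $\Delta$. Fact 3 proves the lower bound.

Finally, we verify Remark 5. Let $\lambda=0$ and $\tau\ge2$. The trajectories from the centers satisfy $y_q\le a^{q-Q}$. All but the last $O(\alpha^{-1}\log\tau)$ steps have total length at most $1/\tau$, and the remaining steps have length at most one. Applying Lemma 4 to the two runs gives $N=O(\log\tau)$. For $\tau<2$, Lemma 4 gives $N=O(1)$ directly. $\square$
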